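# Short Proofs of a Corrected Optimizer Gain and of Local Stability for Primal-Dual Time-Distributed Linear MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*— Skibik and Nicotra state an input-to-state stability gain for a regularized primal-dual gradient optimizer and deduce a stability condition for time-distributed linear Model Predictive Control (MPC). This paper shows that their gain theorem is false as printed and gives a short proof of a corrected version. The correction keeps the algorithm and the form of the gain, but narrows the step-size range and changes the convergence rate. An example shows that both changes are necessary. The printed gain is shown to remain valid near the origin. The printed stability condition, with its unspecified constant made explicit, is shown to imply local exponential stability on the whole printed step-size range. The proofs assume polyhedral constraints with the origin in their interior and a Riccati terminal cost. They use no set-valued operators, no robustness theorem for MPC, and no nonlinear small-gain theorem.**

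***Index Terms*— Predictive control, Primal-dual methods, Input-to-state stability, Real-time optimization**

## I. Introduction

Model Predictive Control (MPC) chooses each input by solving a constrained optimal control problem [1]. When the sampling period is too short for this, Time-distributed Optimization (TDO) applies a fixed number of solver iterations to the previous estimate and uses the result [2]. The solver then becomes a dynamical system in feedback with the plant.

For input-constrained linear MPC, this loop is analyzed in [3] using Input-to-State Stability (ISS). Skibik and Nicotra [4] carry that analysis over to state constraints by means of a regularized primal-dual method. Other approaches construct a joint Lyapunov function [5], use contraction theory [6], or exploit the linearity of the loop near the origin [7]. The regularized primal-dual method is studied in [8], and its ability to track a moving saddle point in [9].

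The main result of [4] consists of an optimizer gain [4, Thm. 2] and the resulting stability condition [4, Cor. 2]. **The gain theorem cannot be proved as printed, because it is false.** Its rate comes from an estimate for symmetric matrices, whereas the primal-dual matrix is not symmetric. The effect of this asymmetry on gradient methods is well known [10]. Under the assumptions of [4], we prove the following.

1. The gain formula holds globally with a corrected rate, for every step size at which the gradient step is a Euclidean contraction (Theorem 2). Neither correction can be avoided in general (Proposition 1).
2. Near the origin, the gain formula holds with the printed rate and step sizes (Corollary 1).
3. The stability condition, with the printed rate and step sizes, implies local exponential stability. With the Closed-Loop Paradigm [11], one iteration per sample is enough for this local property (Theorem 3).

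The argument in [4] passes through monotonicity and Lipschitz constants, three properties of a set-valued operator, a cited ISS theorem for MPC, and a cited nonlinear small-gain theorem. Here a single inequality, (9), gives both the convergence of the solver and the sensitivity of its solution, and the stability question reduces to one matrix.

The individual ideas have precedents. The final tracking recursion is the standard one [3], [4], [9]. Deriving sensitivity from a projected fixed-point map goes back to Dafermos [12]. Local linearity is used for ADMM in [7], and the continuation argument in Theorem 3 is a familiar device of robust control [13].

### A. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\|v\|_M^2=v^TMv$. The extreme eigenvalues of a symmetric matrix are $\lambda^\pm(\cdot)$, and $(x,y)$ is a stacked column vector. A matrix is Schur if its spectral radius is less than one. The projection $\Pi_{\mathcal Z}$ onto a nonempty closed convex set is nonexpansive. For $z\in\mathcal Z$, it satisfies $z=\Pi_{\mathcal Z}(z-g)$ if and only if $g^T(y-z)\ge0$ for all $y\in\mathcal Z$.

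## II. Problem Setting

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$
At state $x$, the optimal control problem over $\mu=(\mu_0,\dots,\mu_{N-1})$ is
$$\begin{aligned}
\min_\mu\quad&\tfrac12\|\xi_N\|_P^2+\tfrac12\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+\|\mu_i\|_R^2\big)\\
\text{s.t.}\quad&\xi_{i+1}=A\xi_i+B\mu_i,\quad(\xi_i,\mu_i)\in\mathcal X\times\mathcal U,\quad 0\le i<N,\\
&\xi_0=x,\quad\xi_N\in\mathcal X_N.
\end{aligned}\tag{2}$$
The hypotheses are those of [4].

**Assumption 1.** *The sets $\mathcal X$ and $\mathcal U$ are closed convex polyhedra, each having the origin as an interior point.*

**Assumption 2.** *The weights satisfy $R\succ0$ and $Q\succeq0$, with $(A,B)$ stabilizable and $(A,Q)$ observable.*

**Assumption 3.** *The matrix $P\succ0$ solves $P=Q+A^TPA-A^TPBK$, where $K=(R+B^TPB)^{-1}B^TPA$. The polyhedron $\mathcal X_N$ is a neighborhood of the origin that is invariant and constraint admissible under $u=-Kx$.*

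With $\ell\ge1$ iterations of a solver map $\mathcal T$ per sample, the coupled system is
$$z_k=\mathcal T^\ell(z_{k-1},x_k),\qquad x_{k+1}=Ax_k+\bar Bz_k. \tag{3}$$
Here $\mathcal T^\ell(\cdot,x)$ is the $\ell$-fold iterate of $\mathcal T(\cdot,x)$, and $\bar B=B\Xi$, where $\Xi$ extracts $\mu_0$ from the estimate $z$.

## III. Optimization Strategy

Eliminating $\xi$ from (2) gives a Quadratic Program (QP)
$$\min_{\mu\in\bar{\mathcal U}}\ \tfrac12\mu^TH\mu+\mu^TGx\quad\text{s.t.}\quad E\mu+Fx\le d, \tag{4}$$
with $\bar{\mathcal U}=\mathcal U^N$, $H\succeq I_N\otimes R\succ0$ and $d\in\mathbb R^q$. We delete any row that reads $0\le0$. Since the origin is interior to all constraint sets, every entry of $d$ is then positive. Our theorems hold whether or not the terminal constraint is included among the rows.

We record two standard consequences of the Riccati equation. Completing the square gives
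$$\|\xi\|_Q^2+\|u\|_R^2+\|A\xi+Bu\|_P^2=\|\xi\|_P^2+\|u+K\xi\|_{R+B^TPB}^2. \tag{5}$$
First, summing (5) along the horizon shows that the unconstrained minimizer $-H^{-1}Gx$ begins with $\mu_0=-Kx$. Defining $S_0x=(-H^{-1}Gx,0)\in\mathbb R^{Nm+q}$, we obtain
$$A+\bar BS_0=A_K:=A-BK. \tag{6}$$
Second, $A_K$ is Schur. Indeed, $u=-K\xi$ in (5) gives $P-A_K^TPA_K=Q+K^TRK$. If $A_Kv=sv$ with $|s|\ge1$, this forces $Qv=0$ and $Kv=0$. Then $Av=sv$, so $v=0$ by observability.

### A. Optimization Algorithm

Fix $\epsilon>0$. The solver seeks a saddle point $z=(\mu,\lambda)$ of
$$\tfrac12\mu^TH\mu+\mu^TGx+\lambda^T(E\mu+Fx-d)-\tfrac\epsilon2\|\lambda\|^2$$
on $\mathcal Z=\bar{\mathcal U}\times\mathbb R^q_+$. Let
$$\bar H=\begin{bmatrix}H&E^T\\-E&\epsilon I\end{bmatrix},\quad
M=\begin{bmatrix}H&0\\0&\epsilon I\end{bmatrix},\quad
\bar G=\begin{bmatrix}G\\-F\end{bmatrix},\quad
\bar d=\begin{bmatrix}0\\d\end{bmatrix}. \tag{7}$$
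One iteration with step size $\alpha>0$ is
$$\mathcal T(z,x)=\Pi_{\mathcal Z}\big(z-\alpha(\bar Hz+\bar Gx+\bar d)\big). \tag{8}$$
A point $z\in\mathcal Z$ is a saddle point exactly when $(\bar Hz+\bar Gx+\bar d)^T(y-z)\ge0$ for all $y\in\mathcal Z$. Hence the saddle points are the fixed points of $\mathcal T(\cdot,x)$, *whatever the value of $\alpha>0$*.

Write $v=z-z'$ and $w=\bar G(x-x')$. Since the projection is nonexpansive and $v^T\bar Hv=\|v\|_M^2$,
$$\begin{aligned}
\|\mathcal T(z,x)-\mathcal T(z',x')\|^2&\le\|v-\alpha(\bar Hv+w)\|^2\\
&=\|v\|^2-2\alpha\big(\|v\|_M^2+v^Tw\big)+\alpha^2\|\bar Hv+w\|^2.
\end{aligned}\tag{9}$$

Define $\eta=\lambda^-(M)$, $L=\|\bar H\|$ and $\Lambda=\|\bar HM^{-1/2}\|^2$. The first two are the constants $\eta_\Phi$ and $L_\Phi$ of [4]. We distinguish two rates,
$$\rho=\max\{|1-\alpha\eta|,|1-\alpha L|\},\qquad\sigma=\|I-\alpha\bar H\|. \tag{10}$$
In [4, Thm. 1], convergence is claimed at rate $\rho$ for $\alpha\in(0,2/L)$. The following theorem replaces that claim.

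**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon,\alpha>0$. For each $x$ there is a unique saddle point $S(x)$, and*
$$\|\mathcal T^\ell(z,x)-S(x)\|\le\sigma^\ell\|z-S(x)\|\quad\text{for all }z.$$
*Moreover, $\sigma<1$ if and only if $\alpha<2/\Lambda$.*

*Proof:* Take $x=x'$ in (9). The first line shows that $\mathcal T(\cdot,x)$ is $\sigma$-Lipschitz. The second shows that $\sigma<1$ exactly when $\alpha\|\bar Hv\|^2<2\|v\|_M^2$ for all $v\ne0$, that is, when $\alpha\Lambda<2$. The contraction mapping theorem, applied with one such step size, gives the existence and uniqueness of $S(x)$. ∎

**Remark 1.** Multiplying out gives $\bar HM^{-1}\bar H^T=\operatorname{diag}(H+\epsilon^{-1}E^TE,\ \epsilon I+EH^{-1}E^T)$, so
$$\Lambda=\max\{\lambda^+(H+\epsilon^{-1}E^TE),\ \epsilon+\lambda^+(EH^{-1}E^T)\}.$$
The condition $\alpha<2/\Lambda$ is the classical step-size rule for a $1/\Lambda$-cocoercive map [14]. Since $\Lambda\le L^2/\eta$ and $\sigma^2\le1-2\alpha\eta+\alpha^2L^2$, Theorem 1 contains the usual estimate for strongly monotone maps.

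### B. Closed-Loop Paradigm

The Closed-Loop Paradigm (CLP) [11] optimizes over $\mu_i+K\xi_i$ instead of $\mu_i$. By (5), the resulting QP has the form (4) with $H=I_N\otimes(R+B^TPB)$ and $G=0$. All constraints are placed in the inequality rows, so $\bar{\mathcal U}=\mathbb R^{Nm}$, and $A_K$ replaces $A$ in (3). Since $S_0=0$, identity (6) still holds after this replacement. Our theorems therefore cover both formulations.

## IV. Stability Analysis of the Coupled System

Let $e_k=z_k-S(x_k)$ and $\Delta x_k=x_{k+1}-x_k$. For $r\in[0,1)$, define
$$\gamma_2(r)=\frac{1}{\sqrt\eta}\,\frac{r^\ell}{1-r^\ell},\qquad b=\|M^{-1/2}\bar G\|,\qquad\zeta=2b\|\bar B\|.$$

Two conventions are needed to compare with [4]. First, the bound in [4, Thm. 2] applies the $M^{-1}$-norm directly to $\Delta x_k$, although the dimensions do not match. We apply it to $\bar G\Delta x_k$, as in [4, Cor. 1] and [3, Thm. 4]. The printed gain is then $\gamma_2(\rho)$, and a Euclidean bound follows from $\|\bar G\Delta x\|_{M^{-1}}\le b\|\Delta x\|$. Second, the constant $\zeta$ in [4, Cor. 2] is left undefined. The value above converts between the signals in the plant and optimizer bounds. The counterexample in Section V depends on neither convention.

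### A. ISS Gain of the Optimizer

The next result is the corrected form of [4, Thm. 2].

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\epsilon>0$, $\alpha\in(0,2/\Lambda)$ and $\ell\ge1$. For every $z_0$ and every sequence $(x_k)$ in $\mathbb R^n$, the iterates $z_{k+1}=\mathcal T^\ell(z_k,x_{k+1})$ satisfy*
$$\|e_k\|\le\sigma^{\ell k}\|e_0\|+\gamma_2(\sigma)\max_{0\le j<k}\|\bar G\Delta x_j\|_{M^{-1}},\qquad k\ge1, \tag{11}$$
$$\limsup_{k\to\infty}\|e_k\|\le\gamma_2(\sigma)\limsup_{k\to\infty}\|\bar G\Delta x_k\|_{M^{-1}}. \tag{12}$$
*The gain $\gamma_2(\sigma)$ tends monotonically to zero as $\ell\to\infty$.*

*Proof:* Put $z=S(x)$ and $z'=S(x')$ in (9). The left side equals $\|v\|^2$ for every positive step size. Cancel this term, divide by the step size, and let the step size tend to zero. This leaves $\|v\|_M^2\le-v^Tw\le\|v\|_M\|w\|_{M^{-1}}$. Since $\sqrt\eta\,\|v\|\le\|v\|_M$,
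$$\|S(x)-S(x')\|\le\eta^{-1/2}\|\bar G(x-x')\|_{M^{-1}}. \tag{13}$$
For the given $\alpha$, Theorem 1 and the triangle inequality now yield
$$\|e_{k+1}\|\le\sigma^\ell\|z_k-S(x_{k+1})\|\le\sigma^\ell\big(\|e_k\|+\eta^{-1/2}\|\bar G\Delta x_k\|_{M^{-1}}\big). \tag{14}$$
Summing the geometric series gives (11). Starting (11) at arbitrarily late times gives (12). The last claim follows from $\sigma<1$. ∎

### B. Behavior Near the Origin

Near the origin, the projection removes the dual variable, and with it the asymmetry of $\bar H$. Let
$$\mathcal V=\{(\mu,\lambda):\lambda=0\},\qquad W=\begin{bmatrix}I-\alpha H&-\alpha E^T\\0&0\end{bmatrix}.$$

**Lemma 1.** *Let Assumptions 1–3 hold, and let $\epsilon>0$ and $\alpha\in(0,2/L)$. Then $W$ has range in $\mathcal V$, and its restriction to $\mathcal V$ has norm at most $\rho<1$. There is $\delta>0$ such that, for $\|x\|,\|z\|\le\delta$ and all $\ell\ge1$,*
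$$S(x)=S_0x,\qquad\mathcal T^\ell(z,x)=S_0x+W^\ell(z-S_0x). \tag{15}$$

*Proof:* On $\mathcal V$, the matrix $W$ acts as the symmetric matrix $I-\alpha H$. The spectrum of $H$ lies in $[\eta,L]$, which gives the first claim. In particular, the powers of $W$ are bounded.

At $(z,x)=0$, the point projected in (8) is $(0,-\alpha d)$. Its first block is interior to $\bar{\mathcal U}$ and its second block is strictly negative. Thus, on a neighborhood of the origin,
$$\mathcal T(z,x)=\big(\mu-\alpha(H\mu+E^T\lambda+Gx),\,0\big)=S_0x+W(z-S_0x).$$
For small $x$, the point $S_0x$ is therefore fixed, so it equals $S(x)$. Because the powers of $W$ are bounded, all iterates remain in this neighborhood when $\delta$ is small. This proves (15). ∎

**Corollary 1.** *Under the hypotheses of Lemma 1, there is $\delta'>0$, independent of $\ell$, such that (12) holds with $\rho$ in place of $\sigma$ whenever $\|z_0\|\le\delta'$ and $\sup_k\|x_k\|\le\delta'$.*

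*Proof:* Take $\delta'\le\delta$. By (15), $z_1\in\mathcal V$, and both $z_1$ and $e_1$ are $O(\delta')$. As long as $z_k\in\mathcal V$ and $\|z_k\|\le\delta$, Lemma 1 and (13) give $z_{k+1}\in\mathcal V$ and (14) with $\rho$ in place of $\sigma$. Summing this recursion from time 1 gives $\|z_{k+1}\|\le c\delta'$, with $c$ independent of $k$, $\ell$ and $\delta'$. For small $\delta'$, induction shows that the recursion holds for all $k\ge1$, and the bound follows. ∎

### C. Stability of the Plant-Optimizer Loop

Call $\gamma_1\ge0$ a *plant gain* if
$$\limsup_{k\to\infty}\|x_k\|\le\gamma_1\limsup_{k\to\infty}\|\bar Be_k\| \tag{16}$$
for all solutions of $x_{k+1}=Ax_k+\bar B(S(x_k)+e_k)$ with $\sup_k\|(x_k,e_k)\|$ sufficiently small. Any constant with the property asserted in [4, Thm. 3] qualifies.

The existence of a plant gain needs no outside result. By (6) and (15), small solutions obey $x_{k+1}=A_Kx_k+\bar Be_k$. Hence $\sum_{j\ge0}\|A_K^j\|<\infty$ is a plant gain.

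**Theorem 3.** *Let Assumptions 1–3 hold, let $\epsilon>0$ and $\alpha\in(0,2/L)$, and let $\gamma_1$ be any plant gain. If*
$$\zeta\gamma_1\gamma_2(\rho)<1,$$
*as is the case for all large $\ell$, then the origin of (3) is locally exponentially stable. With the CLP, it is locally exponentially stable for every $\ell\ge1$.*

*Proof:* By (6) and (15), system (3) coincides near the origin with the case $t=1$ of the linear system
$$x_{k+1}=A_Kx_k+\bar Be_k,\qquad e_{k+1}=t\,W^\ell(e_k-S_0\Delta x_k). \tag{17}$$
It suffices to show that its matrix $\Psi(t)$ is Schur at $t=1$.

The matrix $\Psi(0)$ is Schur, being block triangular with diagonal blocks $A_K$ and $0$. Suppose $\Psi(1)$ is not. By continuity of the spectral radius, some $\Psi(t)$ with $t\in(0,1]$ has an eigenvalue of modulus one. For this $t$, system (17) has a bounded real solution that does not tend to zero. Scale it so that $S(x_k)=S_0x_k$ for all $k$ and (16) applies.

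For $k\ge1$, the vector $e_k-S_0\Delta x_k$ lies in $\mathcal V$. Lemma 1 and (13) give
$$\|e_{k+1}\|\le\rho^\ell\big(\|e_k\|+\eta^{-1/2}b\|\Delta x_k\|\big).$$
The finite numbers $X=\limsup\|x_k\|$ and $Y=\limsup\|e_k\|$ therefore satisfy
$$Y\le2b\gamma_2(\rho)X,\qquad X\le\gamma_1\|\bar B\|Y. \tag{18}$$
Since $\zeta\gamma_1\gamma_2(\rho)<1$, we get $X=Y=0$, a contradiction.

With the CLP, $S_0=0$. Then $\Psi(1)$ is itself block triangular, with Schur diagonal blocks $A_K$ and $W^\ell$. ∎

**Remark 2.** Theorem 3 proves [4, Cor. 2] with asymptotic stability understood in the usual local sense. No region of attraction is specified in [4]. A global statement is impossible, because the assumptions allow an exponentially unstable plant with bounded inputs.

Away from the origin, Theorem 2 gives a conditional statement. Let $\alpha<2/\Lambda$ and $\zeta\gamma_1\gamma_2(\sigma)<1$. Consider a trajectory of (3) along which the plant ISS bounds hold, namely (16) and $\|x_k\|\le c+\gamma_1\max_{j\le k}\|\bar Be_j\|$ for some constant $c$ and all $k$. By (11), the numbers $m_k=\max_{j\le k}\|e_j\|$ satisfy
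$$m_k\le\|e_0\|+2bc\,\gamma_2(\sigma)+\zeta\gamma_1\gamma_2(\sigma)\,m_k.$$
The trajectory is thus bounded. Now (12) and (16) give (18) with $\sigma$ in place of $\rho$, so the trajectory converges to the origin.

## V. A Counterexample

This section shows why Theorem 2 must differ from the printed statement. Take $Q=I$, $R=1$, $N=2$, $\epsilon=3$, $\mathcal U=\mathbb R$, and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad
\mathcal X=\{x:[4\ \ 4]x\le3\},\quad\mathcal X_N=\{x\in\mathcal X:[0\ \ 4]x\le3\}.$$
Assumptions 1–3 hold with $P=\operatorname{diag}(1,2)$ and $K=0$, so the nominal and CLP formulations coincide. The condensed QP of [4], whose rows are the stage constraints, has
$$H=3I,\quad G=0,\quad E=\begin{bmatrix}0&0\\4&0\end{bmatrix},\quad F=\begin{bmatrix}4&4\\0&4\end{bmatrix},\quad d=\begin{bmatrix}3\\3\end{bmatrix}.$$
Thus $\eta=3$, $L=5$, $2/\Lambda=6/25$ and $\sigma^2=(1-3\alpha)^2+16\alpha^2$. The printed step-size range is $(0,2/5)$. The particular step adopted in [4] is $\alpha=2/(L+\eta)=1/4$, for which $\rho=1/4$ but $\sigma=\sqrt{17}/4>1$.

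**Proposition 1.** *The optimizer in this example has the following properties.*

*(a) Let $\alpha\ge2/\Lambda$, $z_0=0$ and $x_k\equiv(-7,7)$. Then $\Delta x_k\equiv0$, but $\|e_k\|\ge3$ for all $k$ and $\ell$.*

*(b) Let $0<\alpha<2/\Lambda$. Then $\sigma>\rho$. Moreover, there are a point $z_0$ and a bounded sequence $(x_k)$, both independent of $\ell$, such that $\limsup_k\|e_k\|\ge\frac12(1-\sigma)\sigma^\ell$ for every $\ell$.*

*In both cases, problem (2) is feasible at every $x_k$.*

*Proof:* Let $x=(-\tau,\tau)$ with $\tau\ge7$. The input $\mu=(-\tau,0)$ is feasible for (2). Write $z=(\mu_0,\mu_1,\lambda_0,\lambda_1)$. Under (8), the coordinates $\mu_1$ and $\lambda_0$ stay at zero if they start there. The other two obey
$$\mu_0^+=(1-3\alpha)\mu_0-4\alpha\lambda_1,\qquad
\lambda_1^+=\max\{0,\ 4\alpha\mu_0+(1-3\alpha)\lambda_1+\alpha(4\tau-3)\}.$$
The fixed point is $S(x)=\frac{4\tau-3}{25}(-4,0,0,3)$, whose last entry is at least 3. Before the maximum is taken, the error in $(\mu_0,\lambda_1)$ is multiplied by
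$$\begin{bmatrix}1-3\alpha&-4\alpha\\4\alpha&1-3\alpha\end{bmatrix},$$
which is $\sigma$ times a rotation.

(a) Here $\sigma\ge1$ and $\|e_0\|=5$. Each iteration either multiplies the error norm by $\sigma$, or sets $\lambda_1=0$ and so leaves an error of at least 3. The error never falls below 3.

(b) Here $\rho=1-3\alpha<\sigma<1$. Let $\tau$ alternate between $7$ and $7+\frac54(1-\sigma)$, so that $\|S(x_{k+1})-S(x_k)\|=1-\sigma$. Take $z_0=S(x_0)$.

If $\|e_k\|\le\sigma$, then $\|z_k-S(x_{k+1})\|\le1<3$. The projection is then inactive during the next $\ell$ iterations, and
$$\|e_{k+1}\|=\sigma^\ell\|z_k-S(x_{k+1})\|\le\sigma.$$
By induction, this equality holds for all $k$. It gives $\|e_{k+1}\|\ge\sigma^\ell(1-\sigma-\|e_k\|)$, and hence $\|e_{k+1}\|+\|e_k\|\ge(1-\sigma)\sigma^\ell$. ∎

Part (a) shows that the optimizer need not be ISS at the step size used in [4]. Part (b) excludes, for every $\alpha<2/\Lambda$, any gain of order $r^\ell$ with $r<\sigma$. For this example, both the step-size range and the rate in Theorem 2 are therefore exact. Other QPs may tolerate larger steps.

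**Remark 3.** The failure does not depend on the large value of $\epsilon$. For any $\epsilon\in(0,3]$, we have $\eta=\epsilon$ and $L\le5+(3-\epsilon)$, so $\alpha=2/(L+\eta)\ge1/4$. At $\tau=7$ the fixed point has $\lambda_1=75/(16+3\epsilon)>0$, and the two-dimensional iteration is affine near it. Its matrix has determinant $1-\alpha(3+\epsilon)+\alpha^2(16+3\epsilon)>1$, so the fixed point is unstable.

Nor does the failure depend on omitting the terminal rows. In part (a) with $\alpha\le1/3$, the iterates have $\mu_0\le0$ and $\mu_1=0$, so the multipliers of those rows would stay at zero. Appending the rows with a small positive scaling keeps $2/(L+\eta)$ in $(6/25,1/4]$, where part (a) applies.

## VI. Conclusion

The global optimizer gain stated in [4] is false. It becomes true when the rate $\rho$ is replaced by $\|I-\alpha\bar H\|$ and the step-size limit $2/L$ by $2/\Lambda$, and it then follows from one projection inequality and a geometric series. Near the origin the multipliers vanish and the loop is linear. This recovers the printed gain locally and proves local exponential stability under the printed condition. Constraint satisfaction and the size of the region of attraction were not addressed.
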